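# Nonparametric quantum tomography with gentle measurements: when gentleness is free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement is $\alpha$-gentle on a set of states if no outcome moves any state of the set by more than $\alpha$ in trace distance. Gentleness on all states multiplies the cost of single-copy tomography in dimension $d$ by about $d/\alpha^2$. We determine its price in infinite dimension. The unknown state is pure, with bounded $2s$-th moment of the number operator. Each of $n$ copies must be measured gently on all states with bounded $2r$-th moment, where $0\le r\le s$. For $\alpha\le 1/10$ we find the minimax squared trace-norm risk up to constants. Its order is $(n\alpha^2)^{-s/(s+1)}$ for $r=0$, and there is a transition at $r=1/2$, the energy constraint. For $r>1/2$ and any fixed $\alpha\in(0,1)$, a gentle two-stage scheme attains the exact asymptotic risk of the best destructive collective measurement, including Pinsker's constant. In the same regime, positive measurement operators have effective sample size exactly $n\alpha^2$. The upper bounds use a measurement that we call quantum folding.

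## 1 Introduction

An experimenter who learns about a quantum system also changes it. Aaronson and Rothblum [1] called a measurement *gentle* when this change is small for every outcome, and they related the notion to differential privacy.

Butucea, Johannes and Stein [5] studied the statistical cost of measuring each copy gently. They proved a data-processing inequality for measurements that are gentle on all pure states, and showed that qubit tomography then has effective sample size of order $n\alpha^2$. In dimension $d$ the loss becomes $d/\alpha^2$, both for certification with fixed measurements [6] and, up to a logarithm, for tomography [7].

The case of infinite dimension is left open in [5]. Its authors point out that projecting onto a subspace is not gentle, which obstructs the usual projection estimators, and they expect the loss of sample size to persist. The factor $d/\alpha^2$ suggests an even larger loss, since the effective dimension of a nonparametric problem grows with $n$. Without gentleness the problem is well understood. Butucea, Guţă and Nussbaum [4] studied the rates for pure states in Hermite–Sobolev classes, and Lahiry and Nussbaum [11] obtained exact asymptotics of Pinsker's type [14].

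In this paper we show that the answer depends on which states must be protected. In infinite dimension it is customary to measure disturbance on states that satisfy an energy or moment bound. We therefore require gentleness, for every outcome, on all pure and mixed states with bounded $2r$-th moment. For a pure state of smoothness $s\ge r$, fixed $\alpha$ and $n\to\infty$, the minimax squared trace-norm risks are as follows. Here $C^*$ is Pinsker's constant.

| Constraint | Minimax risk |
|---|---|
| None, collective measurements allowed (cf. [11]) | $\sim C^*n^{-2s/(2s+1)}$ |
| Gentle, $0\le r\le 1/2$, $\alpha\le1/10$ | $\asymp(n\alpha^2)^{-s/(s+1-r)}$ |
| Gentle with positive operators, $r>1/2$ | $\sim C^*(n\alpha^2)^{-2s/(2s+1)}$ |
| Gentle, $r>1/2$ | $\sim C^*n^{-2s/(2s+1)}$ |

For $r=0$ all states are protected, and the rate is that of locally private density estimation [8]. For $r>1/2$ the loss expected in [5] is exactly right for positive operators, but general operators remove it altogether. All lower bounds allow adaptive measurements.

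Several tools are borrowed. Lemma 3 starts from the mixture argument of [1, 5]. The van Trees inequality [9] is used as in [2] for local privacy and as in [3] for Pinsker's bound. Two-stage measurements and Fisher information bounds for pure states appear in [10]. That positive operators need not minimize the average disturbance of a non-uniform qubit ensemble is shown in [12], and folding resembles the beam-splitter schemes of quantum optics [13]. We rederive the first row of the table in our normalization and claim no novelty for it.

Section 2 collects the background and Section 3 states the results. Section 4 proves the information inequalities that give the lower bounds of Section 5. Section 6 constructs the measurements. Section 7 is a discussion, and two proofs are deferred to Section 8.

## 2 Statistical background

### 2.1 States and measurements

Let $\mathcal H$ have orthonormal basis $|0\rangle,|1\rangle,\dots$, for example the number basis of a mode of light. We write $\psi_j=\langle j|\psi\rangle$ and $\rho_{jk}=\langle j|\rho|k\rangle$. The projection onto the span of $|0\rangle,\dots,|J\rangle$ is $P_J$, and $[\phi]$ is the pure state spanned by a vector $\phi\neq0$.

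A measurement is a countable family $M=(M_y)$ such that the operators $E_y=M_y^*M_y$ sum to $\mathbb 1$. Outcome $y$ has probability $p_\rho(y)=\operatorname{Tr}(\rho E_y)$ and leaves the state
$$\rho_{M\to y}=M_y\rho M_y^*/p_\rho(y).$$
We call $M$ *positive* if every $M_y$ is positive semi-definite. Estimators take values in the set of states.

### 2.2 Distances between states

We use $\|X\|_{Tr}=\frac12\operatorname{Tr}|X|$, the Frobenius norm $\|X\|_F$ and the operator norm $\|X\|_{op}$. For a unit vector $\psi$,
$$\|[\psi]-[\phi]\|_{Tr}=\sqrt{1-|\langle\psi|\phi\rangle|^2/\|\phi\|^2}=\min_{z\in\mathbb C}\|\psi-z\phi\|.\tag{1}$$

**Lemma 1.** Let $\rho$ be a state, $U$ a unitary and $K$ a bounded operator with $K\rho K^*\ne0$. Then
$$\Big\|\frac{K\rho K^*}{\operatorname{Tr}(K\rho K^*)}-U\rho U^*\Big\|_{Tr}\le\|(K-U)\rho^{1/2}\|_F.$$

*Proof.* Regard $U\rho^{1/2}$ and $K\rho^{1/2}$ as vectors of $\mathcal H\otimes\mathcal H$. Apply (1) with $z=1$ and take the partial trace. ∎

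### 2.3 Fisher information

For $\theta\in\mathbb C^N$ put
$$\psi_\theta=\frac{|0\rangle+\sum_{j=1}^N\theta_j|j\rangle}{\sqrt{1+|\theta|^2}},\qquad\rho_\theta=[\psi_\theta].$$
With $\partial_j=\frac12(\partial/\partial\operatorname{Re}\theta_j-i\,\partial/\partial\operatorname{Im}\theta_j)$, direct differentiation gives
$$\partial_j\rho_\theta=|v_j\rangle\langle\psi_\theta|,\qquad v_j=\frac{(\mathbb 1-\rho_\theta)|j\rangle}{\sqrt{1+|\theta|^2}}.\tag{2}$$
Thus $v_j\perp\psi_\theta$, $\|v_j\|\le1$, and $\sum_j|\langle z|v_j\rangle|^2\le\|z\|^2$ for every vector $z$.

If a measurement of $\rho_\theta^{\otimes n}$ has outcome probabilities $p_\theta(y)$, we set
$$I_j(\theta)=\sum_{y:\,p_\theta(y)>0}\frac{|\partial_jp_\theta(y)|^2}{p_\theta(y)}.$$
This submodel lives in a finite-dimensional space, on which any POVM has a bounded density with respect to its trace. Continuous outcomes are therefore covered by reading sums as integrals.

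The following form of the van Trees inequality is proved in Section 8.

**Lemma 2.** Let $\pi$ be a probability density on $\mathbb C^N$ that is the square of a smooth, compactly supported real function. Put $H_j=\int|\partial_j\pi|^2/\pi$ and $\bar I_j=\int I_j\pi$. Every estimator satisfies
$$\int\mathbb E_\theta\|\hat\rho-\rho_\theta\|_{Tr}^2\,\pi(\theta)\,d\theta\ \ge\ \Big(1+\int|\theta|^2\pi\Big)^{-4}\sum_{j=1}^N\frac1{\bar I_j+H_j}.$$
The same bound holds for the Frobenius norm.

## 3 Gentleness on moment classes

Fix $L\ge1$. A *weight* is a nondecreasing sequence $b=(b_j)_{j\ge0}$ with $b_0=b_1=1$. It defines
$$\mathcal S(b)=\Big\{\rho:\sum_{j\ge1}b_j^2\rho_{jj}\le L\Big\},\qquad B=\operatorname{diag}(b_j),\qquad\beta_N=\sum_{j=1}^N\frac1{b_j}.$$
Let $\Theta(b)$ be the set of pure states in $\mathcal S(b)$. For $b_j=\max(j,1)^r$ we write $\mathcal S_r$ and $\Theta_r$. Then $\mathcal S_0$ contains all states, $\mathcal S_{1/2}$ is an energy constraint, and $\Theta_s$ is a Hermite–Sobolev class.

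**Definition 1.** A measurement is *$\alpha$-gentle on $\mathcal S$* if $\|\rho-\rho_{M\to y}\|_{Tr}\le\alpha$ whenever $\rho\in\mathcal S$ and $p_\rho(y)>0$. An *$\alpha$-gentle scheme* measures each of $n$ copies once with such a measurement, which may depend on earlier outcomes. It is a *product* scheme if there is no such dependence.

For weights $b\le a$ with $a_j\to\infty$, define
$$\mathcal R_n(\alpha)=\inf\ \sup_{\rho\in\Theta(a)}\mathbb E_\rho\|\hat\rho-\rho\|_{Tr}^2.$$
The infimum is over estimators and schemes that are $\alpha$-gentle on $\mathcal S(b)$. We write $\mathcal R_n^+(\alpha)$ when the measurements must also be positive. We write $\mathcal R_n^{\rm all}$ when every POVM on $\mathcal H^{\otimes n}$ is allowed.

### 3.1 Main results

**Theorem 1.** Let $0<\alpha\le1/10$ and $V_N=N/n+\beta_N^2/(n\alpha^2)$. Then
$$\mathcal R_n(\alpha)\asymp\min_{N\ge0}\big\{V_N+a_{N+1}^{-2}\big\},$$
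with constants depending only on $L$ and $a$. The upper bound holds for all $\alpha\in(0,1)$ and is attained by a product scheme.

Consider the model $\Theta_s$ with protected set $\mathcal S_r$, where $0\le r\le s$ and $s>0$. For $r<1$, $r=1$ and $r>1$, the sum $\beta_N$ is of order $N^{1-r}$, $\log(N+1)$ and $1$ respectively. So for $\alpha\le1/10$ and $n\alpha^2\ge2$,
$$\mathcal R_n(\alpha)\asymp n^{-\frac{2s}{2s+1}}+\varphi(n\alpha^2),\qquad
\varphi(x)=\begin{cases}x^{-s/(s+1-r)},&r<1,\\ x^{-1}\log^2x,&r=1,\\ x^{-1},&r>1,\end{cases}\tag{3}$$
with constants depending on $r,s,L$. For fixed $\alpha$, the second term is negligible exactly when $r>1/2$. To describe this regime, let
$$\Pi(\nu)=C^*\nu^{-\frac{2s}{2s+1}},\qquad C^*=\big(L(2s+1)\big)^{\frac1{2s+1}}\Big(\frac s{s+1}\Big)^{\frac{2s}{2s+1}}.$$

**Theorem 2.** Consider the model $\Theta_s$ with protected set $\mathcal S_r$, where $1/2<r\le s$, and let $n\to\infty$.

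(i) If $\alpha_n\in(0,1)$ satisfies $n\alpha_n^2\ge2$ and $\varphi(n\alpha_n^2)=o(\Pi(n))$, then
$$\mathcal R_n(\alpha_n)\sim\mathcal R_n^{\rm all}\sim\Pi(n).$$
This includes every fixed $\alpha\in(0,1)$.

(ii) For every fixed $\alpha\in(0,1)$,
$$\mathcal R_n^+(\alpha)\sim\Pi(n\alpha^2).$$

In both cases two stages of measurements suffice.

The condition in (i) is essentially necessary. By (3), if $\alpha_n\le1/10$ and $\varphi(n\alpha_n^2)/\Pi(n)\to\infty$, then the rate itself deteriorates.

For mixed states, gentleness is free at the level of the Frobenius rate.

**Theorem 3.** Let $1/2<r\le s$ and fix $\alpha\in(0,1)$. There are a product scheme, $\alpha$-gentle on $\mathcal S_r$, and an estimator with
$$\sup_{\rho\in\mathcal S_s}\mathbb E_\rho\|\hat\rho-\rho\|_F^2\le C(\alpha,r,s,L)\,n^{-\frac{2s}{2s+1}}.$$
No measurement on $\mathcal H^{\otimes n}$ achieves a smaller order in $n$.

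### 3.2 Properties of gentle measurements on moment classes

For $\rho\in\mathcal S(b)$ we have $\|B\rho^{1/2}\|_F^2\le1+L\le2L$. Hence every bounded operator $A$ satisfies
$$\|A\rho^{1/2}\|_F\le\sqrt{2L}\,\|AB^{-1}\|_{op}.\tag{4}$$
Together with Lemma 1, this gives a sufficient condition for gentleness. The next lemma gives a necessary one, which is a weighted form of differential privacy.

**Lemma 3.** Let $M$ be $\alpha$-gentle on $\mathcal S(b)$ with $\alpha\le1/10$, and put $w_y=\langle0|E_y|0\rangle$. For all $y$ and all $\rho\in\mathcal S(b)$,
$$p_\rho(y)\ge w_y/21,\qquad|p_\rho(y)-w_y|\le200\alpha w_y.$$
Moreover,
$$\|B^{-1}(E_y-w_y\mathbb 1)B^{-1}\|_{op}\le200\alpha w_y.$$

*Proof.* Take $\rho,\sigma\in\mathcal S(b)$ and write $p=p_\rho(y)$ and $q=p_\sigma(y)$. Suppose $p+q>0$. The mixture $(\rho+\sigma)/2$ belongs to $\mathcal S(b)$, and its post-measurement state is
$$(p\,\rho_{M\to y}+q\,\sigma_{M\to y})/(p+q),$$
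where terms of weight zero are omitted. This state is within $\alpha$ of both $(\rho+\sigma)/2$ and $(p\rho+q\sigma)/(p+q)$. The triangle inequality gives
$$|p-q|\,\|\rho-\sigma\|_{Tr}\le4\alpha(p+q),\tag{5}$$
which also holds when $p+q=0$.

The states $|0\rangle$ and $|1\rangle$ belong to $\mathcal S(b)$ and are at distance $1$. Every state is thus at distance at least $1/2$ from one of them. At most two applications of (5) give
$$\frac{w_y}{k(\alpha)}\le p_\rho(y)\le k(\alpha)w_y,\qquad k(\alpha)=\frac{(1+8\alpha)(1+4\alpha)}{(1-8\alpha)(1-4\alpha)}.$$
The function $k$ is convex on $[0,1/10]$, with $k(0)=1$ and $k(1/10)=21$. So $k(\alpha)\le1+200\alpha$, which proves the first two claims.

Let $x$ be a finitely supported unit vector and $t=\|Bx\|^{-2}\le1$. The state $(1-t)|0\rangle\langle0|+t[x]$ belongs to $\mathcal S(b)$. The second claim applied to this state reads
$$|\langle x|(E_y-w_y\mathbb 1)|x\rangle|\le200\alpha w_y\|Bx\|^2.$$
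The last claim follows by homogeneity, density and self-adjointness. ∎

## 4 A weighted gentle data-processing inequality

The inequality of [5] compares two states. Here many coordinates must be controlled at once, so we bound Fisher information. Part (i) below is standard, while parts (ii) and (iii) express the cost of gentleness.

**Theorem 4.** Let $\rho_\theta\in\mathcal S(b)$.

(i) Every measurement of $n$ copies satisfies $I_j(\theta)\le n$ for all $j$.

(ii) Every scheme that is $\alpha$-gentle on $\mathcal S(b)$, with $\alpha\le1/10$, satisfies
$$\sum_{j=1}^Nb_j^{-2}I_j(\theta)\le CLn\alpha^2$$
for a numerical constant $C$.

(iii) Every scheme of positive measurements that are $\alpha$-gentle on $\rho_\theta$ satisfies, for all $\eta>0$,
$$\sum_{j=1}^N\big(I_j(\theta)-(1+\eta)n\alpha^2\big)_+\le(1+\eta^{-1})n\alpha^2.$$

*Proof.* Write $\psi=\psi_\theta$ and $\Psi=\psi^{\otimes n}$.

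(i) By (2), $\partial_j\rho_\theta^{\otimes n}=|\Phi_j\rangle\langle\Psi|$, where $\Phi_j$ is a sum of $n$ orthogonal vectors of norm at most one. By Cauchy–Schwarz,
$$|\partial_jp_\theta(y)|^2=|\langle\Psi|E_y|\Phi_j\rangle|^2\le p_\theta(y)\langle\Phi_j|E_y|\Phi_j\rangle.$$
Divide by $p_\theta(y)$ and sum over $y$.

In a scheme, the conditional scores of successive outcomes are martingale differences. So $I_j$ is the sum of the expected conditional informations. The left sides of (ii) and (iii) are convex in $(I_j)$, and it is therefore enough to treat $n=1$.

(ii) Let $F_y=E_y-w_y\mathbb 1$. Since $v_j\perp\psi$,
$$\partial_jp_\theta(y)=\langle\psi|F_y|v_j\rangle=\frac{\langle\psi|F_y|j\rangle-(p_\theta(y)-w_y)\bar\psi_j}{\sqrt{1+|\theta|^2}}.$$
Lemma 3 and $\|B\psi\|\le\sqrt{2L}$ give
$$\Big(\sum_jb_j^{-2}|\partial_jp_\theta(y)|^2\Big)^{1/2}\le\|B^{-1}F_y\psi\|+|p_\theta(y)-w_y|\le200\alpha w_y(\sqrt{2L}+1).$$
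Square this bound, divide by $p_\theta(y)\ge w_y/21$, and use $\sum_yw_y=1$.

(iii) Decompose $M_y\psi=\mu_y\psi+z_y$ with $z_y\perp\psi$. Then $\mu_y$ is real and $\mu_y^2\le p_\theta(y)$. By (1), gentleness means $\|z_y\|^2\le\alpha^2p_\theta(y)$. Since $M_y$ is self-adjoint,
$$\partial_jp_\theta(y)=\langle M_y\psi|M_yv_j\rangle=\mu_y\langle z_y|v_j\rangle+\langle z_y|M_yv_j\rangle.$$
Consequently
$$\frac{|\partial_jp_\theta(y)|^2}{p_\theta(y)}\le(1+\eta)\alpha^2\|M_yv_j\|^2+(1+\eta^{-1})|\langle z_y|v_j\rangle|^2.$$
The claim follows from $\sum_y\|M_yv_j\|^2\le1$ and $\sum_{y,j}|\langle z_y|v_j\rangle|^2\le\sum_y\|z_y\|^2\le\alpha^2$. ∎

## 5 Lower bounds for gentle nonparametric tomography

### 5.1 Rates

*Proof of the lower bound in Theorem 1.* Fix a density $\pi_0$ supported in the unit disc, of the form required in Lemma 2. For $N\ge1$ take
$$\pi(\theta)=\prod_{j=1}^N\tau_j^{-2}\pi_0(\theta_j/\tau_j),\qquad\sum_{j=1}^N\tau_j^2=a_N^{-2}.$$
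On the support of $\pi$ we have $|\theta|\le1$ and $\rho_\theta\in\Theta(a)\subset\mathcal S(b)$. Also $H_j=c/\tau_j^2$ for a numerical constant $c$.

First choose $\tau_j^2=1/(Na_N^2)$. Lemma 2 and Theorem 4(i) give
$$\mathcal R_n(\alpha)\gtrsim\frac N{n+cNa_N^2}.$$
Next choose $\tau_j^2=1/(b_j\beta_Na_N^2)$. Lemma 2, Cauchy–Schwarz and Theorem 4(ii) give
$$\mathcal R_n(\alpha)\gtrsim\frac{\beta_N^2}{\sum_jb_j^{-2}(\bar I_j+H_j)}\ge\frac{\beta_N^2}{CLn\alpha^2+c\beta_N^2a_N^2}.$$
Together these show that $\mathcal R_n(\alpha)\gtrsim\min(V_N,a_N^{-2})$ for every $N$. Let $N\ge0$ be the largest index with $V_N\le a_N^{-2}$. Using the bound at $N$ and at $N+1$ gives $\mathcal R_n(\alpha)\gtrsim V_N+a_{N+1}^{-2}$. ∎

### 5.2 Exact constants

For an effective sample size $\nu$, Pinsker's bandwidth and filter are
$$W=\Big(\frac{L\nu(s+1)(2s+1)}s\Big)^{\frac1{2s+1}},\qquad\lambda_j=\big(1-(j/W)^s\big)_+,\quad j\ge1.$$
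Then $\Pi(\nu)=\frac s{s+1}W/\nu$. As $\nu\to\infty$, Riemann sums give
$$\frac1\nu\sum_j\lambda_j\sim\Pi(\nu),\qquad LW^{-2s}+\frac1\nu\sum_j\lambda_j^2\sim\Pi(\nu),\qquad\frac{W^s}\nu\sum_jj^s\lambda_j\to L.\tag{6}$$
In both halves of the proof of Theorem 2, $N$ is the largest integer below $W$. We take $\nu=n$ in case (i) and $\nu=n\alpha^2$ in case (ii).

*Proof of the lower bounds in Theorem 2.* Fix $\eta\in(0,1)$. Let $\gamma$ be the density of independent centred circular complex Gaussians with
$$\mathbb E|\theta_j|^2=\sigma_j^2=\frac{1-\eta}\nu\big((W/j)^s-1\big),\qquad1\le j\le N.$$
Put $Q=\sum_jj^{2s}|\theta_j|^2$. By (6), $\mathbb EQ\to(1-\eta)L$. We also have
$$\max_jj^{2s}\sigma_j^2=O(W^{-1}),\qquad\operatorname{Var}Q=O(W^{-1}),\qquad\sum_j\sigma_j^2=O(W^{-s}).$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $(1-\eta/2)L$ and vanishes from $L$ on. Let $\pi=Z^{-1}\chi(Q)^2\gamma$, where $Z$ normalizes. Then $\rho_\theta\in\Theta_s$ on the support of $\pi$. Chebyshev's inequality gives $Z\to1$, and hence $\int|\theta|^2\pi\to0$. Where $\pi>0$,
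$$\frac{\partial_j\pi}{\sqrt\pi}=Z^{-1/2}\sqrt\gamma\;\bar\theta_j\big(2j^{2s}\chi'(Q)-\sigma_j^{-2}\chi(Q)\big).$$
Therefore, uniformly in $j$,
$$H_j\le Z^{-1}\sigma_j^{-2}\big(1+2\|\chi'\|_\infty j^{2s}\sigma_j^2\big)^2=(1+o(1))\sigma_j^{-2}.$$

Apply Theorem 4(i) to arbitrary measurements in case (i), and Theorem 4(iii) to positive gentle schemes in case (ii). In either case
$$\bar I_j\le(1+\eta)\nu+d_j,\qquad d_j\ge0,\qquad\sum_jd_j\le(1+\eta^{-1})\nu.$$
For $x\ge\nu$ we have $(x+d_j)^{-1}\ge x^{-1}-d_j/\nu^2$. We also have $(\nu+\sigma_j^{-2})^{-1}\ge(1-\eta)\lambda_j/\nu$. Thus
$$\sum_j\frac1{\bar I_j+H_j}\ge(1-o(1))\frac{1-\eta}{1+\eta}\cdot\frac1\nu\sum_j\lambda_j-\frac{1+\eta^{-1}}\nu.$$
The last term is $o(\Pi(\nu))$. Use Lemma 2 and (6), and let $\eta\to0$. This proves
$$\mathcal R_n(\alpha_n)\ge\mathcal R_n^{\rm all}\ge(1-o(1))\Pi(n),\qquad\mathcal R_n^+(\alpha)\ge(1-o(1))\Pi(n\alpha^2).\qquad∎$$

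Since Lemma 2 also covers the Frobenius norm and $\Theta_s\subset\mathcal S_s$, the lower bound in Theorem 3 follows as well.

## 6 Attainability: folding measurements

### 6.1 The quantum folding measurement

Choose the following data:

- a finite set $T$ of levels;
- a unit vector $u$, the *anchor*, with $u_j=0$ for $j\in T$;
- strengths $t_j\in(0,1]$ for $j\in T$, and a probability $q\in(0,1]$.

Let $\omega$ be the law of a vector $\xi$ that is uniform on $\{\pm1,\pm i\}^T$ with probability $q$ and zero otherwise. Put
$$g_\xi=\sum_{j\in T}t_j\xi_j|j\rangle,\qquad D=\Big(\mathbb 1-\sum_{j\in T}t_j^2|j\rangle\langle j|\Big)^{1/2}.$$
The *folding measurement* is
$$M_\xi=\sqrt{\omega(\xi)}\,K_\xi,\qquad K_\xi=D+q^{-1/2}|u\rangle\langle g_\xi|.$$
We use $q=1$ except in Section 6.4.

For $q=1$ the measurement has a simple realization. Take an ancilla with basis $|\varnothing\rangle$ and $|j\rangle$, $j\in T$, and apply the isometry
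$$\psi\mapsto D\psi\otimes|\varnothing\rangle+u\otimes\sum_{j\in T}t_j\psi_j|j\rangle.$$
Then measure the ancilla with the rank-one POVM along the vectors $|\varnothing\rangle+\sum_j\xi_j|j\rangle$. When all $t_j=1$, the levels in $T$ are emptied and a combination of their amplitudes is added to the anchor. No outcome identifies whether the system was in $T$, so no outcome collapses it onto those levels.

**Lemma 4.** The operators $M_\xi$ form a measurement. For every state $\rho$ and distinct $j,k\in T$,
$$\mathbb E_\rho\,\xi_j=\sqrt q\,t_j(\rho u)_j,\qquad\mathbb E_\rho\,\xi_j\bar\xi_k=t_jt_k\rho_{jk}.$$
Suppose that $\alpha\in(0,1)$ and
$$9L\sum_{j\in T}t_j^2/b_j^2\le q\alpha^2.\tag{7}$$
Then $M$ is $\alpha$-gentle on $\mathcal S(b)$, and $\mathbb P_\rho(\xi\ne0)\le4q$ for $\rho\in\mathcal S(b)$. If (7) holds with $b\equiv1$, the positive measurement $(|M_\xi|)$ has the same outcome law and is $\alpha$-gentle on all states.

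*Proof.* Since $Du=u$,
$$K_\xi^*K_\xi=D^2+q^{-1/2}\big(|u\rangle\langle g_\xi|+|g_\xi\rangle\langle u|\big)+q^{-1}|g_\xi\rangle\langle g_\xi|.\tag{8}$$
Under $\omega$, moments of odd degree vanish, $\mathbb E\xi_j\xi_k=0$ and $\mathbb E\xi_j\bar\xi_k=q\mathbf 1_{j=k}$. For $j\ne k$, the moment $\mathbb E\xi_j\bar\xi_k\bar\xi_l\xi_m$ equals $q$ if $(l,m)=(j,k)$ and vanishes otherwise. Averaging (8) now gives $\mathbb 1$. Averaging its trace with $\rho$ against $\xi_j$ and $\xi_j\bar\xi_k$ gives the two expectations.

Let $\delta^2=q^{-1}\sum_{j\in T}t_j^2/b_j^2$. As $1-\sqrt{1-t_j^2}\le t_j$,
$$\|(K_\xi-\mathbb 1)B^{-1}\|_{op}\le\max_jt_j/b_j+q^{-1/2}\|B^{-1}g_\xi\|\le2\delta.$$
By (4) and (7), $\|(K_\xi-\mathbb 1)\rho^{1/2}\|_F\le3\sqrt L\,\delta\le\alpha$ on $\mathcal S(b)$. Lemma 1 gives gentleness. Moreover,
$$p_\rho(\xi)=\omega(\xi)\|K_\xi\rho^{1/2}\|_F^2\le4\omega(\xi).$$

If $b\equiv1$, then $\|K_\xi-\mathbb 1\|_{op}\le\alpha$. The spectrum of $|K_\xi|$ therefore lies in $[1-\alpha,1+\alpha]$, and Lemma 1 applies to $|K_\xi|$. ∎

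Condition (7) explains the threshold $r=1/2$. When $\sum_jb_j^{-2}<\infty$, all sufficiently high levels can be measured together at full strength.

### 6.2 Gentle tomography at the optimal rate

Diagonal entries are estimated with a variant of the Label Switch of [5]:
$$M_\pm=\big((\mathbb 1\pm\alpha|k\rangle\langle k|)/2\big)^{1/2}.\tag{9}$$
Its outcome $\pm1$ has mean $\alpha\rho_{kk}$. It is $\alpha$-gentle on all states by Lemma 1, because $\|\sqrt2M_\pm-\mathbb 1\|_{op}\le\alpha$.

**Lemma 5.** Let $1\le m\le J$, $n\ge2m+2$ and $\alpha\in(0,1)$. There are a product scheme, $\alpha$-gentle on $\mathcal S(b)$, and a matrix-valued statistic $\hat X=P_J\hat XP_m$ such that every state satisfies
$$\mathbb E_\rho\|\hat X-P_J\rho P_m\|_F^2\le C(m,L)\Big(\frac Jn+\frac{\beta_J^2}{n\alpha^2}\Big).$$
If $b\equiv1$, the measurements can be chosen positive.

*Proof.* Assign two groups of $\lfloor n/(2m+2)\rfloor$ copies to each $k\le m$. On the first group use (9), which estimates $\rho_{kk}$ with variance at most $\alpha^{-2}$ per copy. On the second group fold with $q=1$, $u=|k\rangle$, $T=\{0,\dots,J\}\setminus\{k\}$ and
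$$t_j^2=\min\Big\{1,\frac{\alpha^2b_j}{18L\beta_J}\Big\}.$$
Condition (7) holds because $\sum_{j=0}^Jb_j^{-1}\le2\beta_J$. The variables $\xi_j/t_j$ are unbiased for $\rho_{jk}$, and their variances sum to at most
$$\sum_{j\in T}t_j^{-2}\le J+36L\beta_J^2/\alpha^2.$$
Average within each group and sum over $k$. The last assertion follows from Lemma 4. ∎

*Proof of the upper bound in Theorem 1.* Let $N$ attain the minimum, and fix $m\ge1$ with $a_{m+1}^2\ge2L$. If $N=0$ or $n<2m+2$, the minimum is bounded below by a constant and there is nothing to prove. Otherwise apply Lemma 5 with $J=\max(N,m)$, noting that $V_J\le m^2V_N$.

Let $\rho=[\psi]\in\Theta(a)$ with $\|\psi\|=1$. Then $\|P_m\psi\|^2\ge1/2$ and
$$\mathbb E\|\hat X-\rho P_m\|_F^2\le C(m,L)V_J+La_{J+1}^{-2}.$$
Let $\hat X_1$ be a best approximation of $\hat X$ of rank at most one, and let $\hat\rho$ be a pure state whose range contains that of $\hat X_1$. Since $\rho P_m$ has rank one, (1) gives
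$$\|\hat\rho-\rho\|_{Tr}\,\|P_m\psi\|=\|(\mathbb 1-\hat\rho)\rho P_m\|_F\le\|\rho P_m-\hat X_1\|_F\le2\|\rho P_m-\hat X\|_F.$$
Squaring and taking expectations completes the proof. ∎

### 6.3 Gentle tomography with the exact constant

For Theorem 2(ii) we need a positive version of folding. It is constructed in Section 8.

**Lemma 6.** Let $u$ and $T$ be as in Section 6.1, and put $d=|T|$ and $\delta^2=\sum_{j\in T}b_j^{-2}$. Let $\tau\in(0,1)$ satisfy $(1-\tau^2)(d-\tau^2)\ge\tau^4$. There is a positive measurement with outcomes $\xi\in\{\pm1,\pm i\}^T$ that is $(\tau+3\sqrt L\,\delta)$-gentle on $\mathcal S(b)$ and satisfies
$$\mathbb E_\rho\,\xi_j=\kappa(\rho u)_j,\qquad\kappa=\tau\,\frac{\sqrt{1-\tau^2}+\sqrt{d-\tau^2}}{\sqrt d}.$$

*Proof of the upper bounds in Theorem 2.* Let $\nu,W,N,\lambda_j$ be as in Section 5.2, so that $\Pi(\nu)\asymp N/\nu$. Fix $\eta\in(0,1/4)$ and $m\ge1$ with $L(m+1)^{-2s}\le\eta$. Write $\rho=[\psi]\in\Theta_s$ with $\|\psi\|=1$. All bounds below are uniform in $\rho$, and $n$ is large.

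*The cut-off.* In case (i), inspecting the three cases of (3) shows that the hypothesis implies $\beta_N^2=o(N\alpha_n^2)$. Since $\beta_N\ge N^{1-r}$, we get $N^{1-2r}=o(\alpha_n^2)$. We can therefore choose $J\to\infty$ with $J/N\to0$ so slowly that $NJ^{-2r}=o(\alpha_n^2)$. In case (ii), take $J=\lceil N^{1/3}\rceil$.

*First stage.* Apply Lemma 5 to $\lceil\eta n\rceil$ copies. In case (ii) use its positive version, with $b\equiv1$. The error $e=\|\hat X-P_J\rho P_m\|_F$ has second moment $O(J/n+\beta_N^2/(n\alpha_n^2))$ in case (i) and $O(J^2/n)$ in case (ii). In both cases
$$\mathbb Ee^2=o(\Pi(\nu)).\tag{10}$$
Let $u\in P_m\mathcal H$ be a unit vector maximizing $\operatorname{Re}\langle u|\hat X|u\rangle$, and put $v=\rho u$. The vector $v$ is a multiple of $\psi$, with $|v_j|\le|\psi_j|$ and
$$\|v\|^2=\langle u|\rho|u\rangle\ge\|P_m\psi\|^2-2e\ge1-\eta-2e.\tag{11}$$

*Second stage.* Measure the remaining copies with anchor $u$ and $T=\{J+1,\dots,N\}$.

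In case (i), fold with $q=t_j=1$ and set $\kappa=1$. Condition (7) holds because $\sum_{j\in T}j^{-2r}\le NJ^{-2r}=o(\alpha_n^2)$.

In case (ii), use Lemma 6 with $\tau=\alpha-3\sqrt L\,\delta$. Here $d\to\infty$, and $\delta\to0$ because $r>1/2$. So the lemma applies and $\kappa\to\alpha$.

In both cases the measurement has the required gentleness on $\mathcal S_r$, whatever the first stage returned. Let $Y_j$ be the sample mean of $\xi_j/\kappa$. Given the first stage, $Y_j$ has mean $v_j$ and variance at most $(1+o(1))/((1-\eta)\nu)$.

*The estimator.* Put
$$\hat v=\hat Xu+\sum_{j\in T}\lambda_jY_j|j\rangle,\qquad\hat\rho=[\hat v],$$
with $\hat\rho$ arbitrary if $\hat v=0$. We have $\|\hat Xu-P_Jv\|\le e$ and $1-\lambda_j\le(j/W)^s$. Conditionally on the first stage, (6) therefore gives
$$\mathbb E\|\hat v-v\|^2\le e^2+LW^{-2s}+\frac{1+o(1)}{(1-\eta)\nu}\sum_j\lambda_j^2\le e^2+\frac{1+o(1)}{1-\eta}\,\Pi(\nu).$$
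On the event $e\le\eta$, (1) and (11) imply
$$\|\hat\rho-\rho\|_{Tr}^2\le\|\hat v-v\|^2/(1-3\eta).$$
The complementary event has probability $o(\Pi(\nu))$ by (10) and Markov's inequality, and the loss never exceeds one. Hence
$$\sup_{\rho\in\Theta_s}\mathbb E\|\hat\rho-\rho\|_{Tr}^2\le\frac{1+o(1)}{(1-\eta)(1-3\eta)}\,\Pi(\nu).$$
Letting $\eta\to0$ finishes the proof. ∎

### 6.4 Gentle tomography of mixed states

*Proof of the upper bound in Theorem 3.* We may assume that $n$ is large. Put $N=\lceil n^{1/(2s+1)}\rceil$ and $\bar j=\max(j,1)$. Since $|\rho_{jk}|^2\le\rho_{jj}\rho_{kk}$,
$$\sum_{\bar j\bar k>N}|\rho_{jk}|^2\le4L^2N^{-2s}.$$
It suffices to estimate the entries of the hyperbolic cross $\bar j\bar k\le N$, $j\ge k$, with total squared error $O(N/n)$. We then complete the matrix by self-adjointness and zeros, and project it onto $\mathcal S_s$, which is convex and closed in Frobenius norm.

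Let $\epsilon=\frac12\min(r-\frac12,1)$ and $q_l=2^{-2\epsilon l}$. Since $2\epsilon<2r-1$, there is an $l_0\ge1$, independent of $n$, such that
$$9L\sum_{j\ge2^l}j^{-2r}\le q_l\alpha^2\qquad\text{for all }l\ge l_0.\tag{12}$$
Divide the copies into three equal parts.

*Diagonal entries.* Share the first part equally among the indices $k\le\sqrt N$ and use (9). The total squared error is $O(N/(n\alpha^2))$.

*Columns $k\le2^{l_0}$.* Apply Lemma 5 to the second part, with $m=2^{l_0}$ and $J=N$. The squared error is $O(N/n)$, because $\beta_N^2\le N\sum_{j\ge1}j^{-2r}$.

*Remaining entries.* For each $l\ge l_0$ with $2^l\le\sqrt N$, take $n_l\asymp n2^{-\epsilon l}$ copies from the third part. This is possible because $\sum_l2^{-\epsilon l}<\infty$ and $2^{\epsilon l}=o(n)$. Fold them with $u=|0\rangle$, $T=\{2^l,\dots,N\}$, $t_j=1$ and $q=q_l$. By (12), this measurement is $\alpha$-gentle on $\mathcal S_r$.

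By Lemma 4, $\xi_j\bar\xi_k$ is unbiased for $\rho_{jk}$ and has second moment at most $4q_l$. The cross contains at most $N$ entries with $j>k$ and $2^l\le k<2^{l+1}$. They contribute at most $4Nq_l/n_l=O(2^{-\epsilon l}N/n)$ to the risk, and the sum over $l$ is $O(N/n)$. ∎

## 7 Discussion

The factor $\alpha^{-2}$ of [5] survives in (3) only through the term $\varphi(n\alpha^2)$. For $r>1/2$ and fixed $\alpha$, the leading part of the risk comes from high levels. These carry so little amplitude that they can be read at full strength without violating gentleness.

### 7.1 From positive to general operators

For gentleness on all states, [5] shows that measurement operators must have full rank. It also conjectures that replacing $M_y$ by $|M_y|$ never makes a measurement less gentle. Neither statement carries over to $\mathcal S_r$ with $r>1/2$.

To see this, fold with $u=|0\rangle$, $q=t_j=1$ and $T=\{J+1,\dots,2J\}$. Every $M_\xi$ has a kernel, and the disturbance on $\mathcal S_r$ is $O(J^{1/2-r})$. By (8), however, $|M_\xi|$ sends the vacuum to $[\,|0\rangle+g_\xi]$, at distance $\sqrt{J/(J+1)}$. This example does not concern the conjecture in its original setting.

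The example also shows a limit of trace-norm gentleness. A folded copy can replace the original in any single-copy use, up to error $\alpha$. Its levels in $T$ are nevertheless empty, so features much smaller than $\alpha$ need not be preserved.

### 7.2 From pure to mixed states

Theorem 3 gives the optimal order in $n$ for the Frobenius norm. We have not determined the optimal dependence on $\alpha$ for mixed states, nor their trace-norm risk. For pure states with $r\le1/2$, we leave open the exact constants and matching lower bounds for $\alpha>1/10$.

## 8 Additional proofs

### 8.1 Proof of Lemma 2

Let $\Delta=\hat\rho-\rho_\theta$. For a unit vector $v\perp|0\rangle$, the operator $|0\rangle\langle v|+|v\rangle\langle0|$ has norm one, so $\operatorname{Re}\langle v|\Delta|0\rangle\le\|\Delta\|_{Tr}$. Hence $\sum_{j=1}^N|\Delta_{j0}|^2$ is at most $\|\Delta\|_{Tr}^2$. It is also at most $\|\Delta\|_F^2$.

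The entry $f_j(\theta)=(\rho_\theta)_{j0}=\theta_j/(1+|\theta|^2)$ satisfies
$$\partial_jf_j=\frac{1+|\theta|^2-|\theta_j|^2}{(1+|\theta|^2)^2}\ge(1+|\theta|^2)^{-2}.$$
Integration by parts and Jensen's inequality give
$$\sum_y\int\big(\hat\rho_{j0}(y)-f_j\big)\,\partial_j\big(p_\theta(y)\pi\big)\,d\theta=\int(\partial_jf_j)\,\pi\ge\Big(1+\int|\theta|^2\pi\Big)^{-2}.$$
The sum and integral may be exchanged, because the entries are bounded and $\sum_y|\partial_jp_\theta(y)|\le\sqrt n$ by Theorem 4(i).

The derivative of the nonnegative function $p_\theta(y)\pi$ vanishes at its zeros. By Cauchy–Schwarz, the square of the left side is therefore at most
$$(\bar I_j+H_j)\int\mathbb E_\theta|\Delta_{j0}|^2\,\pi.$$
Here the cross term vanishes because $\sum_y\partial_jp_\theta(y)=0$. Divide by $\bar I_j+H_j$ and sum over $j$. ∎

### 8.2 Proof of Lemma 6

Let $P$ project onto the levels in $T$. Put
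$$g=\sum_{j\in T}\xi_j|j\rangle,\qquad h=g/\sqrt d,\qquad c_0=\sqrt{1-\tau^2},\qquad c_1=\sqrt{d-\tau^2}.$$
Define $M_\xi=2^{-d}K$, where
$$K=\mathbb 1-P-(1-c_0)|u\rangle\langle u|+\tau\big(|u\rangle\langle h|+|h\rangle\langle u|\big)+c_1|h\rangle\langle h|.$$
On the span of $u$ and $h$, the matrix of $K$ is $\begin{pmatrix}c_0&\tau\\ \tau&c_1\end{pmatrix}$, which is positive by assumption. On the orthogonal complement, $K$ is a projection. So $K\ge0$, and
$$K^2=\mathbb 1-P+\kappa\big(|u\rangle\langle g|+|g\rangle\langle u|\big)+|g\rangle\langle g|.$$
Completeness and the formula for $\mathbb E_\rho\xi_j$ follow as in Lemma 4.

Let $U$ be the unitary with $Uu=c_0u+\tau h$ and $Uh=-\tau u+c_0h$ that fixes all vectors orthogonal to $u$ and $h$. It agrees with $K$ on the range of $\mathbb 1-P$, and $KP=|\tau u+c_1h\rangle\langle h|$. Hence
$$\|(K-U)B^{-1}\|_{op}\le\|KPB^{-1}\|_{op}+\|PB^{-1}\|_{op}\le\sqrt d\,\|B^{-1}h\|+\delta=2\delta.$$
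By Lemma 1 and (4), the post-measurement state of any $\rho\in\mathcal S(b)$ is within $3\sqrt L\,\delta$ of $U\rho U^*$.

Finally, $(U+U^*)/2\ge c_0\mathbb 1$. The purifications $\rho^{1/2}$ and $U\rho^{1/2}$ thus have overlap at least $c_0$ in modulus, and (1) gives $\|U\rho U^*-\rho\|_{Tr}\le\tau$. The triangle inequality completes the proof. ∎
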